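# The value of learning cascades in anti-coordination games on lattices and hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much control effort learning cascades can save in the anti-coordination network game of Eksin and Paarporn when players have many neighbors. Suppose a player of type $m$ tolerates $k_m$ active neighbors, where $k_1\le k_0<d$ and $d$ is the degree. On large tori of fixed dimension, a vanishing fraction of controlled players suffices exactly when $k_0\neq k_1$. On the hypercube with $n=2^d$ players, for fixed tolerances and $d\to\infty$, an optimal static policy controls $(\gamma+o(1))n/2d$ players. The constant $\gamma$ is an explicit expectation in a coin-tossing game. An optimal dynamic policy makes asymptotically twice as many interventions. For a large common tolerance $k$, cascades thus save a factor of about $\sqrt{\pi k}$ on hypercubes, against $k+1$ on large tori of high dimension. The lower bound rests on a sharp inequality for threshold cascades on the hypercube in which the two types have different thresholds. It contains the Morrison–Noel bound for bootstrap percolation and Diwan's theorem on forcing perfect matchings as special cases.

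## I. Introduction

A planner who dictates the actions of a few players can rely on learning to carry the effect to the others. Eksin and Paarporn [1] formalize this for anti-coordination games as the minimum player control for anti-coordination (MPCAC) problem, and solve it on stars, lines and rings. Their ring already shows two regimes. If neither type has a dominant action, one controlled player suffices when the types tolerate different numbers of active neighbors, while a quarter of the population is needed when the tolerances agree. We ask what becomes of these costs at higher degree, where a player can tolerate many opponents and a cascade has many routes.

Later work on this game studies submodularity and greedy selection [2]. Optimal targeting in supermodular games is treated in [3]. The closest quantitative results concern bootstrap percolation, in which all vertices share one threshold. Smallest percolating sets of tori are studied in [4]. On the hypercube, Morrison and Noel [5] prove a lower bound that is asymptotically tight for fixed thresholds. A polynomial proof is given in [6], and recent matching constructions in [7].

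The game calls for something different. With degree $d$ and tolerance $k$, a player needs $d-k$ yielding neighbors to become active, but only $k+1$ active neighbors to yield. The two sides of the network therefore have different thresholds. The inductions in [5], [6] copy a solution from one half of the cube to the other, which exchanges the sides. The closest result we know for unequal thresholds is Diwan's proof [8] of the Pachter–Kim conjecture on perfect matchings, which corresponds to thresholds $d-1$ and $1$.

After recalling the model (Section II), we reduce controlled learning to cascades with two thresholds (Section III). Counting and a periodic construction then give the optimal static control fraction on tori (Section IV). Counting is not enough on the hypercube (Section V). There we prove a bound on the reach of a cascade that is sharp for every dimension and every pair of thresholds (Theorem 1). It yields the asymptotically optimal static and dynamic costs for all tolerances of order $o(d)$, and the asymptotically optimal static cost for every common tolerance below $d$ (Theorem 2).

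## II. Anti-coordination network games and their control

We use the model of [1] on a $d$-regular bipartite network. The player set $\mathcal N$ has size $n$ and sides $\mathcal S_0,\mathcal S_1$. Player $i$ has type $s_i\in\{0,1\}$, neighborhood $\mathcal N_i$, action $a_i\in[0,1]$ and utility
$$u_i=a_i\Big(1-c_{s_i}\sum_{j\in\mathcal N_i}a_j\Big).$$
We allow $c_m>1$, as the benchmarks in [1] do, and exclude ties by assuming that $1/c_m$ is not an integer. The *tolerance* of type $m$ is $k_m=\lfloor 1/c_m\rfloor$. Throughout,
$$0\le k_1\le k_0<d .$$
The ordering of the types is a convention. If $k_0\ge d$, action 1 is dominant for type 0, and the static optimum is $0$ or $n/2$.

Uncontrolled players start undecided, $a_i^0=\epsilon$. Under the learning algorithm of [1], a player who is not controlled at time $t+1$ takes the action
$$a_i^{t+1}=\begin{cases}1&\text{if at least } d-k_{s_i}\text{ neighbors play 0 at time }t,\\ 0&\text{if at least } k_{s_i}+1\text{ neighbors play 1 at time }t,\\ \epsilon&\text{otherwise.}\end{cases}\tag{1}$$
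At time $t$ the planner imposes an action in $\{0,1\}$ on each player in a set $\mathcal X^t$. We call each such act an *intervention*. A profile has *maximum anti-coordination* if all players are decided and no two neighbors play 1.

**Definition 1 (Static MPCAC).** $J_s$ is the least number of players that can be held at fixed actions from time 0 so that $a^n$ has maximum anti-coordination.

**Definition 2 (Dynamic MPCAC).** $J_d$ is the infimum of
$$\frac1n\sum_{t=0}^n|\mathcal X^t|+\lim_{T\to\infty}\frac1T\sum_{t=n+1}^T|\mathcal X^t|$$
over policies for which $a^t$ has maximum anti-coordination at all $t\ge n$.

The objective displayed in [1] starts at $t=1$. We also charge for $t=0$, as the benchmark costs in [1] do.

## III. Cascades of the learning dynamics

Define
$$r=\max\{d-k_0,\,k_1+1\},\qquad \beta=\min\{d-k_0,\,k_1+1\},\qquad \alpha=d-r .$$
For fixed tolerances and large $d$, we have $\alpha=k_0$ and $\beta=k_1+1$.

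**Definition 3 (Closure).** Give one side $U$ of the network the threshold $\rho=r$ and the other side $W$ the threshold $\rho=\beta$. A *discount* is an integer function $f$ on $\mathcal N$ with $0\le f\le\rho$. Its size is $|f|=\sum_v f(v)$. Its *closure* $[f]$ is built from the empty set by repeatedly adding any $v$ that has at least $\rho(v)-f(v)$ neighbors already added. For $D\subseteq\mathcal N$, we write $[D]$ for the closure of the discount equal to $\rho$ on $D$ and to 0 elsewhere.

Discounts are the partial incentives of [9].

Let $b^+$ be the profile in which $\mathcal S_0$ plays 1 and $\mathcal S_1$ plays 0, and let $b^-$ be its opposite. A decided player agrees with exactly one of them. For $\sigma\in\{+,-\}$, let $[\,\cdot\,]^\sigma$ denote the closure with threshold $d-k_0$ on the side that plays 1 in $b^\sigma$ and threshold $k_1+1$ on the other side.

**Lemma 1.**

*(a) If $[D]^+=\mathcal N$, then holding $D$ at $b^+$ is a feasible static policy.*

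*(b) Fix any policy, a type $m$ and a time $T$. Let $D^\sigma$ consist of the players $i$ who are forced to $b_i^\sigma$ at some time $t\le T$ with $s_i+t\equiv m+T \pmod 2$. Every player of type $m$ who is decided at time $T$ lies in $[D^+]^+\cup[D^-]^-$.*

*Proof.* By (1), an uncontrolled player agrees with $b^+$ at time $t+1$ if and only if its threshold number of neighbors agree with $b^+$ at time $t$. For $b^-$ the "only if" direction holds, because $k_0\ge k_1$.

In (a), the set of players agreeing with $b^+$ therefore increases to $[D]^+$ within $n$ steps. In (b), the parity of $s_i+t$ is unchanged when we pass from a player at time $t$ to a neighbor at time $t-1$. Induction on $t$ shows that a player $i$ who agrees with $b^\sigma$ at a time $t\le T$ with $s_i+t\equiv m+T$ lies in $[D^\sigma]^\sigma$. ∎

Part (b) covers policies that favor different types in different regions, and policies that reverse their own commands.

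## IV. Optimal solutions for lattice networks

We begin with an obstruction that holds on every regular network.

**Proposition 1.** *If $k_0=k_1=k$, then $J_s\ge n/2r$ on every $d$-regular bipartite network.*

*Proof.* Under a static policy, decisions are never reversed. Let $I$ and $Z$ be the sets of players who end at 1 and at 0 under a feasible policy. Suppose they contain $x_1$ and $x_0$ controlled players.

An uncontrolled member of $I$ has at least $d-k$ neighbors in $Z$ that decided strictly earlier. An uncontrolled member of $Z$ has at least $k+1$ such neighbors in $I$. These edges are distinct and all meet $I$, so
$$(d-k)(|I|-x_1)+(k+1)(|Z|-x_0)\le d|I| .$$
Since $I$ is independent in a regular network, $|I|\le n/2\le|Z|$. Hence
$$r(x_0+x_1)\ge(k+1)|Z|-k|I|\ge n/2.\qquad∎$$

The next result extends the ring of [1] to all dimensions. Counting bounds and periodic constructions for a single threshold appear in [4].

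**Proposition 2.** *Fix $d=2\ell$ and the tolerances. On the torus $\mathbb Z_L^\ell$ with $L$ even, as $L\to\infty$,*
$$\frac{J_s}{n}\to\begin{cases}0&\text{if }k_0>k_1,\\ 1/(2r)&\text{if }k_0=k_1.\end{cases}$$

*Proof.* By Proposition 1 and Lemma 1(a), it suffices to construct a set $D$ of the stated density with $[D]^+=\mathcal N$. Identify the torus with $\{0,\dots,L-1\}^\ell$ and put its $o(n)$ boundary points in $D$.

We have $r+\beta=d+1-(k_0-k_1)$, so $\beta\le\ell$. Let $h=\beta$ if $k_0>k_1$, and $h=\beta-1$ otherwise. The set of directions
$$\Lambda=\{-e_1,\dots,-e_h\}\cup\{\pm e_j:j>h\}$$
has size $d-h\ge r$. Order the players by $v_1+\dots+v_h$, placing $W$ before $U$ in ties. An interior $x\in U$ comes after all its neighbors $x+\lambda$ with $\lambda\in\Lambda$. An interior $y\in W$ comes after $y-e_1,\dots,y-e_h$. If $k_0>k_1$, this already gives $[D]^+=\mathcal N$.

If $k_0=k_1$, each interior $y\in W$ needs one more neighbor, and $|\Lambda|=r$. The $r$ odd residues modulo $2r$ contain $\lfloor r/2\rfloor\ge\ell-h$ disjoint pairs $\{u,-u\}$ with $u\ne -u$. Hence some homomorphism $\psi:\mathbb Z^\ell\to\mathbb Z_{2r}$ maps $\Lambda$ bijectively onto the odd residues.

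Fix $x^*\in U$ and add to $D$ all points $x$ with $\psi(x)=\psi(x^*)$. These have limiting density $1/(2r)$. For $y\in W$ the residue $\psi(y)-\psi(x^*)$ is odd, so $y-\lambda\in D$ for some $\lambda\in\Lambda$. This is the missing neighbor. ∎

## V. Optimal solutions for hypercube networks

The hypercube $Q_d$ has player set $\{0,1\}^d$, and two players interact if they differ in one coordinate. Types are given by parity. The four-player ring is $Q_2$.

### A. Optimal costs

The costs are governed by the constant
$$\gamma=\gamma(\alpha,\beta)=2^{1-\alpha-\beta}\sum_{j=0}^{\beta-1}(\beta-j)\binom{\alpha+\beta}{j}.\tag{2}$$
It satisfies $\gamma(0,\beta)=\beta$ and $\gamma(\alpha,0)=0$. For $\alpha,\beta\ge1$, Pascal's rule gives
$$\gamma(\alpha,\beta)=\tfrac12\gamma(\alpha-1,\beta)+\tfrac12\gamma(\alpha,\beta-1).$$
So if fair bits are drawn until $\alpha$ zeros or $\beta$ ones have appeared, $\gamma$ is the expected number of ones still missing. This is a version of Banach's matchbox problem.

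**Theorem 1.** *Let $1\le\beta\le r\le d$ and $\alpha=d-r$. Give the parity classes $U,W$ of $Q_d$ the thresholds $r,\beta$. Every discount $f$ satisfies*
$$\gamma\cdot\max\big\{\,|[f]\cap U|,\ |[f]\cap W|\,\big\}\le|f| .\tag{3}$$
*Some discount of size exactly $\gamma2^{d-1}$ has the whole cube as its closure.*

Inequality (3) is proved in Appendix A. We construct a vector space of dimension at least $\gamma$ per player, in which each unit of discount imposes one linear condition and each player reached forces local data to vanish. The optimal discount is given in Section V-B.

**Corollary 1.** *On $Q_d$, a static policy that holds $x_1$ players at 1 and $x_0$ players at 0 decides at most*
$$\big((d-k_0)x_1+(k_1+1)x_0\big)/\gamma$$
*players of each type. Moreover,*
$$J_s\ge\frac{\gamma n}{2r},\qquad J_d\ge\frac{\gamma}{r}.\tag{4}$$

*Proof.* Apply (3) to the two closures in Lemma 1(b) and add. This gives the first claim, and with it the bound on $J_s$.

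For a feasible dynamic policy take $T=n$. All $n/2$ players of type $m$ are decided at that time, so $r(|D^+|+|D^-|)\ge\gamma n/2$. Thus at least $\gamma n/2r$ interventions $(i,t)$ with $t\le n$ have $s_i+t\equiv m+n$. The two values of $m$ count disjoint sets of interventions. ∎

**Theorem 2.** *Consider $Q_d$ with tolerances $0\le k_1\le k_0<d$, which may depend on $d$.*

*(a) If $d\to\infty$ and $\beta=o(r)$, in particular if $k_0=o(d)$, then*
$$J_s=(1+o(1))\frac{\gamma n}{2r},\qquad J_d=(1+o(1))\frac{\gamma}{r}.$$

*(b) Let $k_0=k_1=k$ and $\kappa=\min\{k,d-1-k\}$. As $d\to\infty$, uniformly in $k$,*
$$J_s=(1+o(1))\left(\frac12+\frac{2\kappa+1}{2^{2\kappa+1}}\binom{2\kappa}{\kappa}\right)\frac{n}{2(d-\kappa)} .$$

*(c) If $k_1=0$ and $d-k_0$ is a power of two, both bounds in (4) are equalities.*

The lower bounds are (4). We now construct the policies.

### B. Control policies

We divide the cube into subcubes and treat them in turn, as in [5], [7]. Here the subcubes come from the stopping rule that defines $\gamma$.

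Read the coordinates of $v$ from the left until $\alpha$ zeros or $\beta$ ones have appeared. Let $w(v)$ be the prefix read. The *deficit* $\varphi(v)$ is $\beta$ minus the number of ones in $w(v)$. The prefix has length at most $\alpha+\beta-1<d$, so $\varphi$ has mean $\gamma$ on each parity class.

Players with the same prefix form a subcube, called a *cell*, which has equally many players in $U$ and $W$. Order the cells lexicographically as $C_0,C_1,\dots$. Changing a 1 of the prefix leads to an earlier cell, and changing a 0 leads to a later one. Hence:

- **(F1)** Each $v$ has exactly $\beta-\varphi(v)$ neighbors in earlier cells.
- **(F2)** Each $v$ has at least $d-\alpha=r$ neighbors in its own or earlier cells.
- **(F3)** A cell with deficit $\varphi>0$ has dimension $r-\beta+\varphi$.

*Proof of the last claim of Theorem 1.* Let $f=\varphi$ on $W$ and $f=0$ on $U$, so that $|f|=\gamma2^{d-1}$. Suppose the closure contains all cells before $C_j$. Then it contains $W\cap C_j$ by (F1), and hence $U\cap C_j$ by (F2). ∎

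The same induction shows that $[D]=\mathcal N$ whenever
$$\text{each }y\in W\setminus D\text{ has at least }\varphi(y)\text{ neighbors in }D\text{ outside earlier cells.}\tag{5}$$

To meet (5) cheaply we use a known fact about covering codes [10], [11]. Let $q(e)$ be the largest number of colors in a coloring of $Q_e$ in which every vertex has a neighbor of every color.

**Lemma 2.** *The function $q$ is nondecreasing, $q(e)=e$ when $e$ is a power of two, and $q(e)/e\to1$.*

Appendix B recalls the proof.

*Proof of Theorem 2(a) and (c).* Take $U$ and $W$ as in the closure $[\,\cdot\,]^+$, and put $q=q(r-\beta+1)$. In (a), $q=(1-o(1))r$, so $q\ge\beta$ for large $d$. In (c), $q=r$ and $\beta=1$.

By (F3), each cell $C$ with deficit $\varphi>0$ has a coloring with $q$ colors as above. Put the $\varphi$ smallest color classes of $U\cap C$ into $D$. Every $y\in W\cap C$ then has at least $\varphi$ neighbors in $D\cap C$, so (5) holds. By Lemma 1(a),
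$$J_s\le|D|\le\frac1q\sum_{x\in U}\varphi(x)=\frac{\gamma n}{2q}.$$

For the dynamic problem, force $D\cap C_j$ to $b^+$ at times $2j$ and $2j+1$ only. We claim that all of $C_j$ agrees with $b^+$ from time $2j+2$ on. By induction, the earlier cells agree from time $2j$ on. By (F1) and the choice of $D$, the set $W\cap C_j$ agrees at times $2j+1$ and $2j+2$. By (F2) and $r\ge\beta$, whenever one side of $C_j$ agrees at a time $t\ge2j$, the other side agrees at time $t+1$. The claim follows.

There are at most $n/2$ cells, so $a^t=b^+$ for all $t\ge n$. Hence $J_d\le2|D|/n\le\gamma/q$. ∎

When the tolerance is proportional to $d$, controlled players must also serve neighbors in other cells to reach (4). Appendix C arranges this and proves part (b).

### C. Discussion

Fix a common tolerance $k$. Call a feasible static policy *direct* if every uncontrolled player who ends at 0 has $k+1$ neighbors held at 1. At least $n/2$ players end at 0, so a direct policy controls at least $(k+1)n/2d$ players. The table compares this with the optimal costs, in units of $n/2d$ as $d\to\infty$. For tori, the side length tends to infinity first.

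| Tolerance $k$ | 0 | 1 | 2 | 3 | large $k$ |
|---|---|---|---|---|---|
| Direct policies, at least | 1 | 2 | 3 | 4 | $k+1$ |
| Hypercube | 1 | 5/4 | 23/16 | 51/32 | $\sim\sqrt{k/\pi}$ |
| Torus | 1 | 1 | 1 | 1 | 1 |

Unequal tolerances also help on the hypercube. For example, $\gamma=2^{-k_0}$ when $k_1=0$.

Corollary 1 shows the value of imposing action 1. Three of the heuristics in [1] impose only action 0. On $Q_d$, a feasible static policy of that kind must control a fraction at least $\gamma/(2k_1+2)$ of the players. For fixed tolerances, this exceeds the optimum by a factor of order $d$.

**Remark 1.** Theorem 1 contains two known results. For $r=\beta$, it says that a percolating set in $r$-neighbor bootstrap percolation on $Q_d$ has at least $\frac1r\sum_{j<r}(r-j)\binom dj$ elements. This is the bound of [5].

Next, let $d\ge2$ and take an induced subgraph with a unique perfect matching. Its matched pairs $(x_j,y_j)\in U\times W$ can be ordered so that $x_j$ is not adjacent to $y_l$ for $l>j$. With thresholds $(d-1,1)$, the closure of the unmatched vertices of $W$ therefore contains $W$. Since $\gamma(1,1)=1/2$, the matching has at most $2^{d-2}$ edges. This is the theorem of [8].

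## VI. Conclusion

We determined the limiting static control fraction on tori. On hypercubes, we determined the asymptotic static and dynamic costs for tolerances of order $o(d)$, and the asymptotic static cost for every common tolerance. The lower bounds (4) hold for all tolerances below $d$. When $\beta$ is comparable to $r$, we have not shown in general that they are tight for unequal tolerances or for dynamic policies.

## Appendix

### A. Proof of inequality (3)

Letting the vanishing of polynomials follow a cascade is the method of [6]. The signs below are the Jordan–Wigner signs, also used in [12]. Hankel matrices with anticommuting entries occur in [13], and the pairing of the points $\lambda$ and $-\lambda$ is suggested by the neutral fermions of [14]. The proof uses no result from these papers.

Write $V=\{0,1\}^d$, let $x^i$ be the neighbor of $x$ in direction $i$, and put $N=\alpha+\beta-1\le d-1$. For operators write $\{P,Q\}=PQ+QP$.

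**Step 1: anticommuting operators.** Let $\operatorname{sgn}_i(x)=(-1)^{x_1+\dots+x_{i-1}}$. Define operators on $\mathbb R^V$ by
$$(A_ih)(x)=(1-x_i)\operatorname{sgn}_i(x)\,h(x^i),\qquad (B_ih)(x)=x_i\operatorname{sgn}_i(x)\,h(x^i).$$
Then $A_i^2=B_i^2=0$ and $\{A_i,B_i\}=I$. Operators with different indices $i<j$ anticommute, because flipping coordinate $i$ changes $\operatorname{sgn}_j$, while flipping coordinate $j$ preserves $\operatorname{sgn}_i$.

For $1\le i\le d$, let $\lambda_i=i$ and $\mu_i=\prod_{l\ne i}(\lambda_i^2-\lambda_l^2)^{-1}$. Lagrange interpolation gives
$$\sum_{i=1}^d\mu_i\lambda_i^{2u}=0\qquad(0\le u\le d-2).\tag{6}$$
For $0\le j<N$ set
$$\theta_j=\sum_{i=1}^d\big(\lambda_i^{\,j}A_i+\mu_i(-\lambda_i)^jB_i\big).$$
Then
$$\{\theta_j,\theta_l\}=\big((-1)^j+(-1)^l\big)\sum_i\mu_i\lambda_i^{j+l}\,I=0 .$$
Indeed, the first factor vanishes if $j+l$ is odd. If $j+l$ is even, (6) applies because $j+l\le2(d-2)$.

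**Step 2: a grading.** The Vandermonde matrix of the $\lambda_i$ is invertible. Hence there are linear combinations $\eta_0,\dots,\eta_{N-1}$ of the $B_i$ with $\{\eta_j,\theta_l\}=\delta_{jl}I$. They satisfy $\{\eta_j,\eta_l\}=0$.

These relations imply that the operators $P_j=\theta_j\eta_j$ are commuting idempotents, and that $\theta_j$ and $\eta_j$ commute with $P_l$ for $l\ne j$. They also give
$$(\theta_j+\eta_j)^2=I,\qquad(\theta_j+\eta_j)P_j=(I-P_j)(\theta_j+\eta_j).$$
So $\theta_j+\eta_j$ is an isomorphism that switches the eigenvalue of $P_j$ between 0 and 1 and preserves the other eigenvalues. The $2^N$ joint eigenspaces therefore all have dimension $2^{d-N}$.

Let $F_u$ be the sum of the joint eigenspaces on which exactly $u$ of the $P_j$ equal 1. Then
$$\mathbb R^V=\bigoplus_{u=0}^N F_u,\qquad \dim F_u=2^{d-N}\binom Nu .$$
Since $\theta_jP_j=0$ and $P_j\theta_j=\theta_j$, each $\theta_j$ maps $F_u$ into $F_{u+1}$, where $F_{N+1}=0$.

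**Step 3: a large kernel.** Let $K$ be the space of tuples $g=(g_0,\dots,g_{\beta-1})\in(\mathbb R^V)^\beta$ with
$$\sum_{j=0}^{\beta-1}\theta_{p+j}\,g_j=0\qquad(0\le p<\alpha).\tag{7}$$
The linear map defining $K$ sends $(F_u)^\beta$ into $(F_{u+1})^\alpha$. Counting dimensions for each $u\ge\alpha$ gives
$$\dim K\ \ge\ 2^{d-N}\sum_{u=\alpha}^N\left[\beta\binom Nu-\alpha\binom N{u+1}\right]
=2^{d-N}\sum_{u=\alpha}^N(u+1-\alpha)\binom{N+1}{u+1}.$$
Substituting $j=N-u$ and comparing with (2), we obtain
$$\dim K\ge\gamma\,2^d.\tag{8}$$

**Step 4: vanishing follows the cascade.** For $g\in K$ define
$$G_y(z)=\sum_{j<\beta}g_j(y)z^j,\qquad \tau_i(x)=(-1)^{x_i}\lambda_i,\qquad M_i(x)=G_{x^i}(\tau_i(x)).$$
With the nonzero weights $\omega_i(x)=\operatorname{sgn}_i(x)\,\mu_i^{x_i}$, condition (7) reads
$$\sum_{i=1}^d\omega_i(x)\,\tau_i(x)^p\,M_i(x)=0\tag{9}$$
for all $x\in V$ and $0\le p<\alpha$. Evaluation points in different directions are distinct, since $|\tau_i|=i$.

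Given a discount $f$, let $K_f\subseteq K$ be defined by the following further conditions:

- At each $y\in W$, the top $f(y)$ of the $\beta$ coefficients of $G_y$ vanish.
- At each $x\in U$, equation (9) also holds for $\alpha\le p<\alpha+f(x)$.

The codimension of $K_f$ in $K$ is at most $|f|$. We claim that every $g\in K_f$ satisfies
$$G_y=0\ \text{ for }y\in[f]\cap W,\qquad M_1(x)=\dots=M_d(x)=0\ \text{ for }x\in[f]\cap U.\tag{10}$$
We use induction on the order in which vertices join the closure.

When $y\in W$ joins, it has at least $\beta-f(y)$ neighbors $x=y^i$ already added. Each gives $G_y(\tau_i(x))=M_i(x)=0$. These roots are distinct and $\deg G_y<\beta-f(y)$, so $G_y=0$.

When $x\in U$ joins, it has at least $r-f(x)$ neighbors $x^i$ already added, and each gives $M_i(x)=0$. At most $\alpha+f(x)$ of the values $M_i(x)$ remain. They satisfy the weighted Vandermonde system (9) for $0\le p<\alpha+f(x)$, so they vanish too. This proves (10).

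**Step 5: averaging over translations.** Let $S=[f]\cap W$ or $S=[f]\cap U$. Attach linear functionals on $K$ to every $v\in V$: the coefficients of $G_v$ in the first case, and $M_1(v),\dots,M_d(v)$ in the second.

In both cases only $g=0$ annihilates all these functionals. In the second case this holds because each $G_y$ would have $d\ge\beta$ distinct roots. We can therefore choose a basis of the dual of $K$ among them. Let $\nu(v)$ be the number of chosen functionals attached to $v$, so that $\sum_v\nu(v)=\dim K$.

By (10), the chosen functionals attached to $S$ vanish on $K_f$. They are linearly independent, so $\sum_{v\in S}\nu(v)\le|f|$.

Neither $K$ nor $\nu$ depends on $f$ or on which parity class is called $U$. We may thus apply this inequality to the translate of $(U,W,f)$ by any $h\in V$, with addition modulo 2:
$$\sum_{v\in S}\nu(v+h)\le|f| .$$
Averaging over $h$ gives $|S|\,2^{-d}\dim K\le|f|$. By (8), $\gamma|S|\le|f|$. ∎

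### B. Proof of Lemma 2

The argument follows the ideas of [10], [11]. Clearly $q(e)\le e$ and $q(1)=1$. Ignoring a coordinate shows that $q$ is nondecreasing. From a coloring $\chi$ of $Q_e$, color $(x,y)\in Q_{2e}$ by $\chi(x+y)$ and the parity of $y$. This shows $q(2e)\ge2q(e)$, and so $q(2^h)=2^h$.

Let $p\le2^h$ be an odd prime. Merging colors gives a coloring $\chi:Q_{2^h}\to\mathbb F_p$ in which every vertex sees every color. Let $z_1,\dots,z_R$ span the $R=(p^u-1)/(p-1)$ lines through the origin of $\mathbb F_p^u$. Color $(x_1,\dots,x_R)\in(Q_{2^h})^R$ by $\sum_j\chi(x_j)z_j$. A step in block $j$ can add any multiple of $z_j$, including zero, so every vertex sees all $p^u$ colors.

After $v$ doublings, we get $q(e)\ge2^vp^u$ whenever $e\ge2^vp^u\cdot2^h/(p-1)$. Since $\log_2p$ is irrational, the ratios of consecutive numbers of the form $2^vp^u$ tend to 1. Hence $\liminf q(e)/e\ge(p-1)/2^h$. By the prime number theorem, this ratio can be made arbitrarily close to 1. ∎

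### C. Proof of Theorem 2(b)

Here $\alpha=\kappa$, $\beta=\kappa+1$ and $r=d-\kappa>d/2$. Let $Z$ be binomial with $2\kappa+1$ fair trials. By (2) and the formula for the mean absolute deviation of a binomial variable,
$$\gamma=2\,\mathbb E(\kappa+1-Z)_+=\frac12+\mathbb E\big|Z-\kappa-\tfrac12\big|=\frac12+\frac{2\kappa+1}{2^{2\kappa+1}}\binom{2\kappa}\kappa .$$
In particular $\gamma\sim\sqrt{\kappa/\pi}$ as $\kappa\to\infty$. If $\beta\le\sqrt d$, part (a) applies. So assume $\beta>\sqrt d$.

Put $H=\beta^{3/5}$ and $E=\beta^{2/5}$. Place each $x\in U$ in $D$ independently with probability
$$\big(\min\{\varphi(x),H\}+2E\big)/r,$$
which is at most 1 for large $d$. Then add to $D$ every $y\in W$ at which (5) fails. The resulting set satisfies (5). It remains to bound its expected size.

Let $\xi(y)$ be the number of consecutive ones in $y$ immediately after $w(y)$. Call $y$ *typical* if $\varphi(y)\le H$ and $\xi(y)\le E-1$. For a uniform point of the cube, $\Pr(\xi>E-1)\le2^{1-E}$. If $\varphi>H$, the first $\alpha+\beta-\lceil H\rceil$ coordinates contain at least $\alpha$ zeros. By Hoeffding's inequality this has probability at most $\exp(-(H-1)^2/(4\beta))$. Restricting to $W$ at most doubles these probabilities. The atypical fraction of $W$ is therefore $\exp(-\Omega(\beta^{1/5}))$.

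Let $y\in W$ be typical with $\varphi(y)>0$. By (F1), it has at least $d-\beta+1=r$ neighbors outside earlier cells. Such a neighbor $x$ either lies in the cell of $y$ or is obtained by changing a zero of $w(y)$. In the latter case $w(x)$ has at most $1+\xi(y)$ more ones than $w(y)$. In both cases $\varphi(x)\ge\varphi(y)-E$, so $x$ is chosen with probability at least $(\varphi(y)+E)/r$. By Chernoff's bound, (5) fails at $y$ with probability at most
$$\exp\!\Big(-\frac{E^2}{2(\varphi(y)+E)}\Big)\le\exp(-\beta^{1/5}/4).$$

Consequently,
$$\mathbb E|D|\le\frac n2\left(\frac{\gamma+2E}{r}+e^{-\Omega(\beta^{1/5})}\right)=(1+o(1))\frac{\gamma n}{2r},$$
because $E=o(\gamma)$ and $\beta>\sqrt d$. Lemma 1(a) and (4) complete the proof. ∎
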